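\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\Lf}{L_{\rm f}}
\newcommand{\Lu}{L_{\rm u}}
\newcommand{\Lp}{L_{\rm p}}

\begin{document}
\begin{frontmatter}

\title{Realization of switched linear systems from Markov parameters with the fewest lags}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper asks how many lags of the doubly indexed Markov parameters are needed to realize a switched linear
system (SLS) whose switching sequence is unknown. The order $n\geq 2$ and the number $\sigma\geq 2$ of discrete
states are known, every segment has at least $2n+1$ samples, and the state-space matrices are generic.
A single-input/single-output (SISO) time-invariant system needs $2n$ lags. It is shown that a SISO-SLS needs
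between $n+1$ and $2n-1$, depending on the graph of transitions between its discrete states. If this graph is not
strongly connected, $2n-1$ lags are necessary and sufficient. If the transitions occurring in both directions
connect all discrete states, $n+1$ lags are necessary and sufficient, and a linear-algebraic algorithm recovers
the SLS. With $m$ inputs and $p$ outputs, this algorithm uses
$\lfloor(\lceil n/m\rceil+\lceil n/p\rceil)/2\rfloor+1$ lags. If the graph of a SISO-SLS is a directed cycle, with
$\sigma\geq 6$, or with $\sigma\geq 3$ and $n\geq 20$, then $L\leq 2n$ lags leave finitely many realizations exactly
when $\sigma(2n-L)(2n-L-1)\leq 2n^2$, and only one when the inequality is strict. The threshold is thus close to
$(2-\sqrt{2/\sigma})\,n$. Its derivation reduces the search for a common state basis to Horn inequalities for
staircase partitions. Time complexity and robustness of the algorithm are studied, and a numerical example
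is worked out.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A switched linear system (SLS) consists of finitely many linear submodels, called discrete states, and a switching
sequence that selects one of them at each instant. Along a fixed switching sequence it is a linear time-varying
(LTV) system, whose zero-state response is described by doubly indexed Markov parameters $h(k,\ell)$.
Bencherki, T\"urkay, and Ak\c{c}ay \cite{BTA} showed how to recover the discrete states, the switching sequence,
and a common state basis from these parameters, under dwell time and separation conditions. For an SLS of order
$n$, their algorithm reads $h(k,\ell)$ at lags $k-\ell$ up to $4n$.

We ask for the smallest number of lags from which recovery is possible. For a generic single-input/single-output
(SISO) linear time-invariant (LTI) system the answer is $2n$ \cite{HK,Tether}. An SLS has more unknowns, and with
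long dwell times it behaves like an LTI system most of the time. One might therefore expect $2n$ to be a lower
bound. We show that switching lowers the number, in the best case to $n+1$. The gain comes from the Markov
parameters that straddle a switch, and it is governed by the directed graph of the transitions that occur.

\subsection{Related work}

The closest work is \cite{BTA}, from which we take the setting and the factorization of the Markov parameters
across a switch. Its first stage is an LTV realization in the manner of \cite{SS}, based on a Hankel matrix of
rank $n$ at each instant. In the SISO case, such a matrix already involves the lag $2n-1$. The need to bring
separately identified submodels to one basis was addressed earlier in \cite{VV}.

In the realization theory of \cite{PvS,PBvS,PB}, the Markov parameters are indexed by all words in the discrete
states. In our indexing, the lags up to $2n$ then determine the input-output map of a system of order $n$.
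For generic hidden Markov models, words of length logarithmic in the order suffice \cite{HGKD}, because the number
of words grows exponentially with their length. A dwell time constraint removes this growth. We are not aware of
earlier results on the minimal lag under such a constraint.

Our treatment of the basis transformation borrows ideas from rigidity theory and matrix completion. These are the
distinction between finite and unique solvability \cite{SC}, counts over partitions of a graph \cite{Tay}, and the
principle that redundant equations lead to uniqueness \cite{CJW,BGMV}. We cannot quote these results directly,
since our equations are tied to each other by the Krylov sequences of the submodels. The main external tool is the
theorem of Klyachko \cite{Kly} and Knutson and Tao \cite{KT} on Horn inequalities, in the form given by
Belkale \cite{Bel}.

\subsection{Motivation for realization from few lags}

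The lag is the length of the pulse response experiment. It is also the number of past inputs whose coefficients
must be estimated at each instant. For stable submodels, the coefficients at large lags are exponentially small
and are the first to be lost in noise. It is thus useful to know which lags are indispensable, and which
transitions should be included in an experiment to dispense with the others.

Assume that $n\geq 2$ and the number $\sigma\geq 2$ of discrete states are known, that all segments have at least
$2n+1$ samples, and that the matrices are generic. For SISO systems, we obtain the following answers.
\begin{itemize}
\item If the transition graph is not strongly connected, the minimal lag is $2n-1$.
\item If the transitions that occur in both directions connect all discrete states, it is $n+1$.
\item If the graph is a directed cycle, and $\sigma\geq 6$, or $\sigma\geq 3$ and $n\geq 20$, the least lag that leaves
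finitely many realizations is $2n-\lfloor 1/2+\sqrt{1/4+2n^2/\sigma}\rfloor$. The realization is unique at this
lag if $2n^2/\sigma$ is not a product of two consecutive integers, and at the next lag in any case.
\end{itemize}
In the second case we give an algorithm, which also covers multi-input/multi-output (MIMO) systems. In the third
case we prove identifiability only. These results count lags; the number of distinct scalars used is still of
order $n^2$ per transition.

\subsection{Organization of the paper}

Section~\ref{form} formulates the problem. Section~\ref{switch} recovers the switching sequence and derives lower
bounds. Section~\ref{round} presents the algorithm. Sections~\ref{poles} and \ref{basis} treat the discrete states
and their common basis for an arbitrary transition graph, and Section~\ref{main} combines the results.
Section~\ref{example} contains a numerical example and Section~\ref{concl} the conclusions.

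\section{Problem formulation}\label{form}

Consider the SLS
\begin{equation}\label{sls}
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k)
\end{equation}
for $1\leq k\leq N$, with $x(k)\in\mathbb{R}^n$, $u(k)\in\mathbb{R}^m$, and $y(k)\in\mathbb{R}^p$. The switching
sequence $\varphi$ maps $\{1,\ldots,N\}$ onto $\mathbb{S}=\{1,\ldots,\sigma\}$. Throughout, $n\geq 2$,
$\sigma\geq 2$, and
\[
\mu=\lceil n/m\rceil,\qquad \nu=\lceil n/p\rceil .
\]
The Markov parameters are $h(k,k)=D_{\varphi(k)}$ and
\[
h(k,\ell)=C_{\varphi(k)}A_{\varphi(k-1)}\cdots A_{\varphi(\ell+1)}B_{\varphi(\ell)},\qquad k>\ell .
\]
The \emph{band} ${\mathcal B}_L$ is the indexed family of all $h(k,\ell)$ with $0\leq k-\ell\leq L$. We consider
$1\leq L\leq 2n$.

A \emph{segment} is a maximal interval on which $\varphi$ is constant. The \emph{transition graph} $G$ has vertex
set $\mathbb{S}$ and one edge $i\to j$ for each pair $i\neq j$ such that $\varphi(k)=i$ and $\varphi(k+1)=j$ for some
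$k$. A pair $\{i,j\}$ is a \emph{round trip} if both $i\to j$ and $j\to i$ are edges. The following assumption is in
force in the whole paper.

\begin{assumption}\label{dwell}
Every segment of $\varphi$, including the first and the last, has at least $2n+1$ samples.
\end{assumption}

\begin{definition}
A realization of ${\mathcal B}_L$ is a real SLS of order $n$ with this band, with at most $\sigma$ discrete states, and
with segments of at least three samples. Two realizations are identified if they differ by a relabeling of the
discrete states and one constant similarity transformation common to all of them.
\end{definition}

A property is \emph{generic} if it holds on a nonempty Zariski open set of the parameters in question. For an SLS,
we fix $\varphi$ and the $D_j$, which may be zero, and the parameters are $(A_j,B_j,C_j)_{j\in\mathbb{S}}$.
In particular, a generic property holds for almost all choices of stable submodels. Genericity is required only of
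the true system, and not of the other realizations.

\begin{problem}
Given $\varphi$, find the least lag $\Lf$ at which the band of a generic SLS has finitely many realizations, and the
least lag $\Lu$ at which it has only one.
\end{problem}

The bands are nested, so both properties persist when $L$ increases, and $\Lf\leq\Lu$. Put
\[
o_j(a)=C_jA_j^a,\qquad r_j(b)=A_j^bB_j,\qquad M_{ji}(a,b)=o_j(a)\,r_i(b).
\]
If a segment of $j$ starts at time $k$ and follows a segment of $i$, then $h(k+a,k-1-b)=M_{ji}(a,b)$ for $a+b<2n$;
compare \cite[Section~7]{BTA}. By Assumption~\ref{dwell}, a window of $L+1$ samples contains at most one switch, and
every segment contains such a window. Hence, once $\varphi$ is known, ${\mathcal B}_L$ carries the same information as
the matrices $D_j$ and
\begin{equation}\label{data}
M_{ji}(a,b),\qquad a,b\geq 0,\quad a+b\leq L-1,\quad i=j\ \mbox{ or }\ i\to j .
\end{equation}

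\section{Switch detection and lower bounds}\label{switch}

The first lag suffices to find $\varphi$ under the following generic condition.

\begin{assumption}\label{sep}
The matrices $C_jB_j$, $j\in\mathbb{S}$, are pairwise distinct, and $C_jB_i\notin\{C_iB_i,C_jB_j\}$ for every edge
$i\to j$.
\end{assumption}

\begin{lemma}\label{lemswitch}
Under Assumption~\ref{sep}, every realization of ${\mathcal B}_1$ has the switching sequence $\varphi$, up to relabeling.
\end{lemma}

\begin{proof}
Let $\gamma(k)=h(k+1,k)$. If $k$ and $k+1$ lie in one segment of a realization, then so does $k-1$ or $k+2$, and
$\gamma(k)$ equals $\gamma(k-1)$ or $\gamma(k+1)$. If $\varphi(k)\neq\varphi(k+1)$, then $\gamma(k)$ differs from both by
Assumption~\ref{sep}. This locates the true switches, and shows that each of them is a switch of every realization.

A segment of a realization therefore lies within a true segment, say of $j$. Its discrete state $(A',B',C',D')$
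satisfies $C'B'=C_jB_j$, which determines $j$. Thus each discrete state of the realization is assigned to one true
discrete state. This assignment is onto $\mathbb{S}$, and there are at most $\sigma$ states to assign, so it is a
bijection.
\end{proof}

From now on, all realizations are taken with the switching sequence $\varphi$. We will often use the fact that the
only similarity transformation fixing a controllable pair is the identity.

\begin{lemma}\label{lemlow}
$\Lf\geq\min\{\mu,\nu\}+1$. If $\sigma=2$, then also $\Lf\geq\lfloor(\mu+\nu)/2\rfloor$.
\end{lemma}

\begin{proof}
We may assume that all pairs $(A_j,B_j)$ are controllable. Let $L\leq\min\{\mu,\nu\}$. Since $(L-1)p<n$ and $(L-1)m<n$,
there are nonzero vectors $v,w$ with $o_1(a)v=0$ and $w^Tr_1(b)=0$ for $a,b\leq L-2$. Replacing $A_1$ by $A_1+zvw^T$
leaves $o_1(a)$ and $r_1(b)$ unchanged for $a,b\leq L-1$, and so preserves (\ref{data}). Different $z\in\mathbb{R}$
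give different realizations, because the second discrete state is not changed.

Now let $\sigma=2$ and $2L\leq\mu+\nu-2$. Choose nonnegative integers with $\alpha_1+\alpha_2=\nu-1$,
$\beta_1+\beta_2=\mu-1$, and $\alpha_2+\beta_1=L$. Then $\alpha_1+\beta_2\geq L$. There are nonzero $v,w$ with $o_j(a)v=0$
for $a<\alpha_j$ and $w^Tr_j(b)=0$ for $b<\beta_j$, $j=1,2$. Apply the similarity $T=I_n+zvw^T$, with $z$ small, to the
second discrete state alone. Both $T-I_n$ and $T^{-1}-I_n$ are multiples of $vw^T$. Hence $M_{21}(a,b)$ can change only
if $a\geq\alpha_2$ and $b\geq\beta_1$, and $M_{12}(a,b)$ only if $a\geq\alpha_1$ and $b\geq\beta_2$. In both cases
$a+b\geq L$. We again obtain infinitely many realizations.
\end{proof}

\section{Realization from round trips}\label{round}

In this section, we build the sequences $o_j(a)$ and $r_j(b)$ of the two members of a round trip together. Each new
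term is computed partly from the band and partly from a Markov parameter of larger lag that the preceding terms
have made available. We need the following rank conditions.

\begin{assumption}\label{mixed}
The round trip $\{i,j\}$ satisfies, for all $0\leq\beta\leq\mu$ and $0\leq\alpha\leq\nu$,
\begin{gather*}
{\rm rank}\,[\,r_i(0)\ \cdots\ r_i(\beta-1)\ \ r_j(0)\ \cdots\ r_j(\mu-\beta-1)\,]=n,\\
{\rm rank}\,[\,o_i(0)^T\ \cdots\ o_i(\alpha-1)^T\ \ o_j(0)^T\ \cdots\ o_j(\nu-\alpha-1)^T\,]=n .
\end{gather*}
\end{assumption}

Each of these conditions is generic. For the first, take a pair $(A,B)$ such that $[B\ \cdots\ A^{\mu-1}B]$ has rank $n$,
and set $A_i=A_j=A$, $B_i=B$, $B_j=A^\beta B$. The second is dual. Let
\begin{equation}\label{L0}
L=\lfloor(\mu+\nu)/2\rfloor+1 .
\end{equation}
We say that stage $(q,s)$ is reached when $o_i(a),o_j(a)$ for $a<q$ and $r_i(b),r_j(b)$ for $b<s$ are known in one basis.

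We start with $q=\lfloor\nu/2\rfloor+1$ and $s=\lfloor\mu/2\rfloor+1$. Stack these $2q$ block rows, juxtapose these $2s$
block columns, and let $H$ be the product of the two matrices. Since $q+s-2\leq L-1$, all blocks of $H$ belong to
(\ref{data}). By Assumption~\ref{mixed}, both factors have rank $n$. Choose a nonsingular $n\times n$ submatrix $H_{IJ}$.
Then
\begin{equation}\label{skeleton}
H=H_{:,J}\,\big(H_{IJ}^{-1}H_{I,:}\big)
\end{equation}
gives the two factors in some basis, and the first stage is reached.

Suppose that stage $(q,s)$ is reached with $q\leq\nu$ and $s\leq\mu$. Note that $\mu-s\leq s-1$ and $\nu-q\leq q-1$, since
these inequalities hold at the start. The next block row satisfies
\begin{equation}\label{rowstep}
\begin{aligned}
o_j(q)\,r_j(b)&=o_j(q-1)\,r_j(b+1), &\quad& 0\leq b\leq s-2,\\
o_j(q)\,r_i(b)&=M_{ji}(q,b), && 0\leq b\leq\mu-s .
\end{aligned}
\end{equation}
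The coefficients on the left are $\mu$ known block columns, of joint rank $n$ by Assumption~\ref{mixed}. The right-hand
sides are known if $q+\mu-s\leq L-1$. In that case, (\ref{rowstep}) and its counterpart with $i$ and $j$ exchanged lead
to stage $(q+1,s)$. Dually, if $s+\nu-q\leq L-1$, the equations
\begin{equation}\label{colstep}
\begin{aligned}
o_j(a)\,r_j(s)&=o_j(a+1)\,r_j(s-1), &\quad& 0\leq a\leq q-2,\\
o_i(a)\,r_j(s)&=M_{ij}(a,s), && 0\leq a\leq\nu-q
\end{aligned}
\end{equation}
and their counterpart lead to stage $(q,s+1)$. One of the two steps is always possible, because
\[
(q+\mu-s)+(s+\nu-q)=\mu+\nu\leq 2L-1 .
\]
We thus arrive at $s=\mu+1$ or $q=\nu+1$. Then $A_j$ is the unique solution of
\begin{equation}\label{shift}
A_jr_j(b)=r_j(b+1),\ \ b<\mu,\qquad\mbox{or of}\qquad o_j(a)A_j=o_j(a+1),\ \ a<\nu,
\end{equation}
as in \cite{HK}. Moreover, $B_j=r_j(0)$ and $C_j=o_j(0)$. The same holds for $i$.

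Any other realization yields a second factorization of $H$ with inner dimension $n$. After one similarity
transformation, its initial blocks agree with ours. Its subsequent blocks and its matrices $A_i,A_j$ satisfy the same
uniquely solvable equations (\ref{rowstep})--(\ref{shift}). So the pair is determined up to a common similarity.

If two round trips share a discrete state $j$, the change of basis between them is determined by
$[r_j(0)\ \cdots\ r_j(\mu-1)]$, which has rank $n$. We can therefore align all discrete states along a spanning tree of
round trips. The procedure is listed as Algorithm~1 in the Appendix. Together with Lemmas~\ref{lemswitch} and
\ref{lemlow}, the above derivation proves the following result.

\begin{theorem}\label{thmround}
Suppose that Assumptions~\ref{dwell} and \ref{sep} hold, and that the round trips satisfying Assumption~\ref{mixed} form
a connected graph on $\mathbb{S}$. Then the band with the lag (\ref{L0}) has only one realization, and Algorithm~1
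computes it. Consequently, whenever the round trips connect $\mathbb{S}$,
\[
\Lu\leq\lfloor(\mu+\nu)/2\rfloor+1 .
\]
If in addition $\mu=\nu$, then $\Lf=\Lu=\mu+1$. If $\sigma=2$, the bound exceeds $\Lf$ by at most one for all $m$ and $p$.
\end{theorem}

For comparison, the classical rank conditions for a generic LTI system involve $\mu+\nu$ lags \cite{Tether}. Algorithm~1
uses Assumption~\ref{dwell} only to read (\ref{data}) and to apply Lemma~\ref{lemswitch}, so segments of $L+1$ samples are
enough for it.

\subsection{Time complexity of Algorithm~1}

Fix $m$ and $p$. Finding $\varphi$ takes $O(\sigma N)$ comparisons. Each round trip requires $O(n)$ steps, and each step
solves two linear systems of size $O(n)$. The total is $O(\sigma N+\sigma n^4)$ arithmetic operations.

\subsection{Robustness of Algorithm~1}

Let each Markov parameter be perturbed by at most $\varepsilon$ in norm. Let $\Delta>0$ be the least distance between two
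matrices that Assumption~\ref{sep} requires to be distinct. If $\varepsilon<\Delta/4$, the equality tests in
Lemma~\ref{lemswitch} give the correct answers when made with tolerance $\Delta/2$. Keep the index sets $I,J$ in
(\ref{skeleton}) fixed, and solve all linear systems by least squares. Every subsequent operation is then a rational
function of the data that is regular at the noiseless data. Their composition is locally Lipschitz, which gives the
following.

\begin{theorem}
Under the hypotheses of Theorem~\ref{thmround}, there are $K,\varepsilon_*>0$ such that, for
$\varepsilon\leq\varepsilon_*$, this implementation of Algorithm~1 returns $\varphi$ exactly, up to relabeling, and the
state-space matrices within $K\varepsilon$ of their noiseless values.
\end{theorem}

\section{Discrete state recovery for arbitrary transition graphs}\label{poles}

In Sections~\ref{poles}--\ref{main} we assume $m=p=1$. Let $O_j$ be the $n\times n$ matrix with rows
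$o_j(0),\ldots,o_j(n-1)$, and $R_j$ the one with columns $r_j(0),\ldots,r_j(n-1)$. Their rows and columns are numbered
from zero. These two matrices are not independent, since $O_jR_j$ is a Hankel matrix. The next lemma allows us to treat
them as independent in any statement that is insensitive to triangular factors. It uses the tridiagonal form familiar
from partial realization theory \cite{GL}.

\begin{lemma}\label{lemfree}
Let ${\mathcal U}$ be a nonempty Zariski open set of tuples of pairs of complex $n\times n$ matrices. There are
nonsingular lower triangular $\Lambda_j$ and upper triangular $U_j$ such that
$(\Lambda_jO_j,R_jU_j)_j\in{\mathcal U}$ for generic real $(A_j,B_j,C_j)_j$.
\end{lemma}

\begin{proof}
For fixed triangular factors the condition is Zariski open, so one example suffices. The set ${\mathcal U}$ contains a
real tuple in which, for each pair $(O',R')$, all leading principal minors of $O'R'$ are nonzero. Write
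$O'R'=\Lambda'U'$ with nonsingular lower and upper triangular factors.

Let $A$ have ones on the two diagonals adjacent to the main one and zeros elsewhere, and let $B=C^T=[1\ 0\ \cdots\ 0]^T$.
The corresponding $O$ and $R$ are unit lower and unit upper triangular. With $T=R'(U')^{-1}$, the system
$(TAT^{-1},TB,CT^{-1})$ has the matrices $OT^{-1}$ and $TR$, and
\[
(\Lambda'O^{-1})(OT^{-1})=O',\qquad (TR)(R^{-1}U')=R' . \qedhere
\]
\end{proof}

Let $\kappa\geq 1$ be the least number of edges, incoming and outgoing together, at a vertex of $G$. Define
$\Lp=n+\eta$, where $\eta$ is the least positive integer with
\begin{equation}\label{eta}
\eta+\kappa\,\eta(\eta+1)/2\geq n .
\end{equation}
Always $\Lp\leq 2n-1$. If $G$ is strongly connected, then $\kappa\geq 2$ and hence $\Lp\leq n+\lfloor\sqrt n\rfloor$.

\begin{lemma}\label{lempoles}
For a generic SLS and $L\geq\Lp$, each discrete state of every realization of ${\mathcal B}_L$ is similar to the
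corresponding true one.
\end{lemma}

\begin{proof}
Fix $j$. Let $\chi$ and $\chi'$ be the characteristic polynomials of $A_j$ and of its counterpart in another realization.
Then $f=\chi'-\chi$ has degree less than $n$. We claim that, for $\gamma\geq 0$,
\begin{equation}\label{recur}
\begin{aligned}
C_jA_j^\gamma f(A_j)B_j&=0, &\quad& \gamma\leq\eta-1,\\
o_l(a)A_j^\gamma f(A_j)B_j&=0, && a+\gamma\leq\eta-1,\quad j\to l,\\
C_jA_j^\gamma f(A_j)\,r_i(b)&=0, && b+\gamma\leq\eta-1,\quad i\to j .
\end{aligned}
\end{equation}
With $\chi$ in place of $f$, these equations hold by the Cayley--Hamilton theorem. With $\chi'$ in place of $f$, each
left-hand side is a linear combination of the data (\ref{data}). It can be evaluated in the other realization, where it
vanishes for the same reason. This proves the claim.

We show that (\ref{recur}), as a linear system in the $n$ coefficients of $f$, has generic rank $n$. Fix a minimal triple
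$(A_j,B_j,C_j)$, and regard $O_l$ and $R_l$ for $l\neq j$ as free matrices. If the row $o_l(a)$ is set to $C_jA_j^\xi$, it
contributes the equations $C_jA_j^{\theta}f(A_j)B_j=0$ for $\eta-a$ consecutive exponents $\theta$ starting at $\xi$. A
column $r_i(b)=A_j^\xi B_j$ likewise contributes $\eta-b$ consecutive exponents. The first line of (\ref{recur}) gives
$0\leq\theta<\eta$. By (\ref{eta}), the offsets $\xi$ can be chosen to cover $0\leq\theta<n$. Then $O_jf(A_j)B_j=0$, and
$f=0$ by minimality.

Thus the rank is $n$ on a nonempty Zariski open set of the free matrices. It does not change when $O_l$ and $R_l$ are
replaced by $\Lambda_lO_l$ and $R_lU_l$. By Lemma~\ref{lemfree}, the rank is $n$ for some SLS, and hence for a generic one.

Consequently $\chi'=\chi$. The two discrete states have the same first $n$ Markov parameters $C_jA_j^aB_j$, and these obey
the same recurrence, so all of them agree. Both states have order $n$ and the true one is minimal. They are therefore
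similar.
\end{proof}

\section{Basis transformation problem}\label{basis}

Let $n\leq L\leq 2n-1$, and let all true discrete states be minimal. Consider the systems with discrete states
$(T_jA_jT_j^{-1},T_jB_j,C_jT_j^{-1},D_j)$, normalized by $T_1=I_n$. Different tuples $T=(T_j)$ give different systems even
after a common similarity. For a generic SLS and $L\geq\Lp$, every realization is of this form by
Lemma~\ref{lempoles}. Put
\[
\Omega=\{(a,b):\ 0\leq a,b\leq n-1,\ a+b\leq L-1\},\qquad \tau=n^2-|\Omega|=\binom{2n-L}{2}.
\]
Such a system is a realization of ${\mathcal B}_L$ if and only if
\begin{equation}\label{nonlin}
\big[O_j(T_j^{-1}T_i-I_n)R_i\big]_{ab}=0,\qquad (a,b)\in\Omega,\quad i\to j .
\end{equation}
Indeed, the data (\ref{data}) with $a\geq n$ or $b\geq n$ follow from the others by the Cayley--Hamilton theorem. The
linearization of (\ref{nonlin}) at $T_j=I_n$ is
\begin{equation}\label{lin}
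\big[O_j(Y_i-Y_j)R_i\big]_{ab}=0,\qquad (a,b)\in\Omega,\quad i\to j,\qquad Y_1=0 .
\end{equation}

If $(a,b)\in\Omega$, then so is every componentwise smaller pair. The solutions of (\ref{nonlin}) are thus unaffected by
the triangular factors of Lemma~\ref{lemfree}. Hence, if (\ref{nonlin}) has finitely many solutions, or only one, for
generic free complex matrices $(O,R)=(O_j,R_j)_j$, the same is true for a generic SLS. We work with free matrices unless
stated otherwise.

We will also use subsystems of (\ref{nonlin}), in which some of the equations are deleted. A subsystem is called
\emph{rigid} if the corresponding equations of (\ref{lin}) force $Y=0$ for some, and hence for generic, $(O,R)$.

\subsection{Finiteness and uniqueness}

\begin{lemma}\label{lemfinite}
\begin{enumerate}
\item[(a)] A rigid subsystem has finitely many complex solutions $T$ for generic $(O,R)$.
\item[(b)] If the full system (\ref{nonlin}) is not rigid, the band of a generic SLS has infinitely many realizations.
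\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let ${\mathcal Z}$ be the irreducible variety of all $(O,R,S)$, where $S=(S_j)$ consists of nonsingular matrices and
$S_1=I_n$. Let $\Psi$ map $(O,R,S)$ to $(O,R)$ together with the entries of $O_jS_j^{-1}S_iR_i$ that occur in the subsystem.
By rigidity, the differential of $\Psi$ is injective at some point. Therefore the fiber of $\Psi$ through each point of a
nonempty open set ${\mathcal Z}'\subset{\mathcal Z}$ is finite.

Define $\pi(O,R,S)=(O_jS_j^{-1},S_jR_j)_j$. The substitution $T_j\mapsto T_jS_j$ identifies the solutions of the subsystem at
$\pi(O,R,S)$ with the fiber of $\Psi$ through $(O,R,S)$. Since $\pi$ is surjective, $\pi({\mathcal Z}')$ is dense. It is
constructible by Chevalley's theorem, so it contains a nonempty open set.

(b) Among real SLSs, the rank of (\ref{lin}) takes its maximal value generically, and this value is less than
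$(\sigma-1)n^2$. Fix an SLS at which it is attained. The differential of the left-hand side of (\ref{nonlin}) at a real
tuple $T$ has the rank of (\ref{lin}) for the SLS transformed by $T$. This rank is constant near $T_j=I_n$. By the constant
rank theorem, the real solutions near this point form a manifold of positive dimension.
\end{proof}

For $i\in\mathbb{S}$ and $0\leq b\leq n-2$, let $\Sigma(i,b)$ be the subsystem obtained by deleting the equation with index
$(L-1-b,b)$ on every edge leaving $i$. If this index is not in $\Omega$, nothing is deleted.

\begin{lemma}\label{lemunique}
If all subsystems $\Sigma(i,b)$ are rigid, then for generic $(O,R)$ the only solution of (\ref{nonlin}) is $T_j=I_n$,
$j\in\mathbb{S}$.
\end{lemma}

\begin{proof}
Fix $i$. Denote the columns of $R_i$ by $r(0),\ldots,r(n-1)$, and put $X_j=T_j^{-1}T_i-I_n$ for the edges $i\to j$. Let
$P(b)$ be the statement that every solution satisfies $X_jr(b)=0$ for all these edges. We prove by induction that $P(b)$ is
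generic. Since $L\geq n$, all pairs $(a,0)$ lie in $\Omega$. So $P(0)$ holds whenever the $O_j$ are nonsingular.

Suppose that $P(b)$ is generic and $P(b+1)$ is not. The set on which $P(b+1)$ fails is constructible and dense, and thus
contains a nonempty open set. By Lemma~\ref{lemfinite}(a), there is a nonempty open set ${\mathcal W}$ on which $P(b)$
holds, $P(b+1)$ fails, and $\Sigma(i,b)$ has finitely many solutions. Take a point of ${\mathcal W}$, and replace $r(b)$ by
$r(b)+z\,r(b+1)$. The new point lies in ${\mathcal W}$ for all but finitely many $z\in\mathbb{C}$.

The matrix $R_i$ occurs only on the edges leaving $i$. On these edges, $\Sigma(i,b)$ uses the same rows
$a\leq\min\{n-1,L-2-b\}$ in the columns $b$ and $b+1$. Its finite solution set therefore does not depend on $z$. For each
admissible $z$, this set contains a tuple $T$ such that
\[
X_j\big(r(b)+z\,r(b+1)\big)=0\ \mbox{ for all edges } i\to j,\qquad X_jr(b+1)\neq 0\ \mbox{ for some edge } i\to j .
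\]
The same $T$ must serve for two values of $z$. Subtraction gives $X_jr(b+1)=0$ for all these edges, a contradiction.

Thus, generically, $X_jR_i=0$ and $T_i=T_j$ on every edge. Since $G$ is connected as an undirected graph, all $T_j$ equal
$T_1$.
\end{proof}

\subsection{Rigidity from Horn inequalities}

Let $\lambda^1,\ldots,\lambda^g$ be partitions with $n\geq\lambda^e_1\geq\cdots\geq\lambda^e_n\geq 0$. We use the following
consequence of \cite[Theorem~0.1 and Proposition~2.3]{Bel}, applied to the Grassmannian of $n$-planes in $\mathbb{C}^{2n}$.

\begin{theorem}[Klyachko, Knutson--Tao, Belkale]\label{thmhorn}
Suppose that
\begin{equation}\label{horn}
\sum_{e=1}^g\sum_{u=1}^d\lambda^e_{k^e_u}\leq dn
\end{equation}
for all $1\leq d\leq n$ and all sequences $1\leq k^e_1<\cdots<k^e_d\leq n$, $1\leq e\leq g$, that satisfy
\begin{equation}\label{codim}
\sum_{e=1}^g\sum_{u=1}^d(n-d+u-k^e_u)\leq d(n-d).
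\end{equation}
Then, for $2g$ generic complete flags $F^e$ and $\bar F^e$ in $\mathbb{C}^n$, the space of matrices $Z$ with
$ZF^e_u\subset\bar F^e_{n-\lambda^e_u}$ for all $e$ and $u$ has codimension $\sum_{e,u}\lambda^e_u$ in
$\mathbb{C}^{n\times n}$.
\end{theorem}

In \cite{Bel}, (\ref{horn}) is required only for sequences whose Schubert classes have a nonzero product in the Grassmannian
of $d$-planes in $\mathbb{C}^n$. Such sequences satisfy (\ref{codim}), whose left-hand side is the sum of their codimensions.

\begin{lemma}\label{lemdirect}
Let $\iota\in\{0,1\}$. Let $\Omega_1,\ldots,\Omega_g$ be copies of $\Omega$, from which at most $\iota$ pairs in total, with
$a+b=L-1$, have been removed. If $g\tau+\iota\leq n^2$, then for generic matrices $O^e,R^e$ the sum of the subspaces
\[
V_e=\{X\in\mathbb{C}^{n\times n}:\ [O^eXR^e]_{ab}=0\ \mbox{ for all }(a,b)\in\Omega_e\},\qquad 1\leq e\leq g,
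\]
is direct.
\end{lemma}

\begin{proof}
Put $t=2n-1-L$, so that $0\leq t<n$ and $\tau=t(t+1)/2$. In the coordinates $u=n-a$ and $v=n-b$, the complement of $\Omega$ in
the square is the Young diagram of the staircase $\delta_u=\max\{t+1-u,0\}$. The complement of $\Omega_e$ is the diagram of a
partition $\lambda^e$, equal to $\delta$ or to $\delta$ with one more box.

Let $f^e_u$ be column $n-u$ of $(O^e)^{-1}$, and let $w^e_v$ be row $n-v$ of $(R^e)^{-1}$. The matrices $f^e_uw^e_v$ with
$v\leq\lambda^e_u$ form a basis of $V_e$. Let $F^e_u$ be the span of $f^e_1,\ldots,f^e_u$, and let $\bar F^e_{n-v}$ be the
common kernel of $w^e_1,\ldots,w^e_v$. Since ${\rm trace}(Zf^e_uw^e_v)=w^e_vZf^e_u$, the space in Theorem~\ref{thmhorn} is the
annihilator of $V_1+\cdots+V_g$. The conclusion of that theorem therefore says that the sum is direct. It remains to derive
(\ref{horn}) from (\ref{codim}).

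We have $k^e_u\leq n-d+u$, and consecutive parts of $\delta$ differ by at most one. Hence
\[
\delta_{k^e_u}\leq\delta_{n-d+u}+(n-d+u-k^e_u).
\]
With $t'=\max\{t-n+d,0\}$, we have $\sum_{u=1}^d\delta_{n-d+u}=t'(t'+1)/2$. Summation and (\ref{codim}) bound the left-hand
side of (\ref{horn}) by
\begin{equation}\label{bound}
g\,t'(t'+1)/2+d(n-d)+\iota .
\end{equation}
For $x\leq n$ we have $x-n+d\leq xd/n$. If $t'>0$, apply this with $x=t$ and $x=t+1$ to get
\[
g\,t'(t'+1)/2\leq(d/n)^2g\tau\leq d^2-\iota\,(d/n)^2 .
\]
The same inequality is obvious if $t'=0$. Its left-hand side is an integer, and so is at most $d^2-\iota$. Thus (\ref{bound})
is at most $dn$.
\end{proof}

\begin{lemma}\label{lemrigid}
Let $G$ be strongly connected, and let $c$ be the length of its longest directed cycle. If $c\tau\leq n^2$, the full system
(\ref{nonlin}) is rigid. If $c\tau<n^2$, every $\Sigma(i,b)$ is rigid.
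\end{lemma}

\begin{proof}
Consider $g\leq c$ edges with distinct tails and distinct heads. They involve $2g$ different free matrices, namely $R$ at the
tails and $O$ at the heads. In $\Sigma(i,b)$, at most one of these edges has lost an equation. So Lemma~\ref{lemdirect} applies,
with $\iota=0$ for the first assertion and $\iota=1$ for the second. Choose $(O,R)$ such that its conclusion holds for all of
the finitely many such edge sets.

Let $Y$ solve the linearized equations. Suppose that $\mathbb{S}$ is partitioned into classes that induce strongly connected
subgraphs, and that $Y$ is constant on each class. The singletons form such a partition. If there is more than one class, some
directed cycle of the quotient graph passes through $g\geq 2$ classes. Joining its edges by paths inside the classes gives a
directed cycle of $G$, so $g\leq c$. These $g$ edges have distinct tails and distinct heads. The differences $Y_i-Y_j$ along them
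lie in the respective subspaces $V_e$ and add up to zero. They all vanish, and the $g$ classes can be merged. Repeating this, we
find that $Y$ is constant on $\mathbb{S}$, and $Y=Y_1=0$.
\end{proof}

In the other direction, suppose that $\mathbb{S}$ is partitioned into $k$ classes with $E$ edges between different classes.
Restrict $Y$ to be constant on each class. Then (\ref{lin}) consists of $E(n^2-\tau)$ equations in $(k-1)n^2$ unknowns. Hence
rigidity requires
\begin{equation}\label{count}
E\,(n^2-\tau)\geq(k-1)\,n^2 .
\end{equation}

\section{From transition graphs to minimal lags}\label{main}

We now combine the preceding sections. For $c\geq 2$, let
\[
L_*(n,c)=2n-\left\lfloor\frac12+\sqrt{\frac14+\frac{2n^2}{c}}\,\right\rfloor .
\]
This is the least $L$ with $c(2n-L)(2n-L-1)\leq 2n^2$, and $n\leq L_*(n,c)\leq 2n-1$. A strongly connected graph is a
\emph{directed cactus} if each edge lies on exactly one directed cycle. Cyclic switching through all discrete states gives a
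directed cactus whose only cycle has length $\sigma$.

\begin{theorem}\label{thmmain}
Consider the SLS (\ref{sls}) with $m=p=1$, $n\geq 2$, and $\sigma\geq 2$, under Assumption~\ref{dwell}. When $G$ is strongly
connected, let $c$ be the length of its longest directed cycle.
\begin{enumerate}
\item[(a)] $n+1\leq\Lf\leq\Lu\leq 2n-1$, and $\Lu\leq\max\{\Lf+1,\Lp\}$.
\item[(b)] If $G$ is not strongly connected, then $\Lf=\Lu=2n-1$.
\item[(c)] If the round trips connect $\mathbb{S}$, then $\Lf=\Lu=n+1$.
\item[(d)] Let $G$ be strongly connected and $n+\lfloor\sqrt n\rfloor\leq L\leq 2n-1$. If $c(2n-L)(2n-L-1)\leq 2n^2$, then
$\Lf\leq L$. If the inequality is strict, then $\Lu\leq L$.
\item[(e)] Let $G$ be a directed cactus. Then $\Lf\geq L_*(n,c)$. If moreover $c\geq 6$, or $c\geq 3$ and $n\geq 20$, then
\[
\Lf=L_*(n,c).
\]
In this case $\Lu=\Lf$ if $2n^2/c$ is not a product of two consecutive integers, and $\Lu\leq\Lf+1$ otherwise.
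\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound is Lemma~\ref{lemlow}. At $L=2n-1$, the set $\Omega$ is the whole square, so (\ref{nonlin}) forces $T_i=T_j$
on every edge. Since $\Lp\leq 2n-1$, we get $\Lu\leq 2n-1$.

For the last inequality we may assume $\Lf<2n-1$. By Lemma~\ref{lemfinite}(b), the full system at the lag $\Lf$ is rigid. At
$L=\max\{\Lf+1,\Lp\}$, every $\Sigma(i,b)$ contains this system and is therefore rigid. Lemmas~\ref{lempoles} and \ref{lemunique}
give uniqueness.

(b) Once $\varphi$ leaves the strongly connected component of $\varphi(1)$, it cannot return. Exactly one edge therefore joins this
component to its complement. At $L=2n-2$ we have $\tau=1$, and (\ref{count}) fails with $k=2$ and $E=1$.
Lemma~\ref{lemfinite}(b) gives $\Lf\geq 2n-1$.

(c) This is Theorem~\ref{thmround} with $\mu=\nu=n$.

(d) Here $L\geq\Lp$, so Lemma~\ref{lempoles} reduces the problem to (\ref{nonlin}). Apply Lemma~\ref{lemrigid}, followed by
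Lemma~\ref{lemfinite}(a) or Lemma~\ref{lemunique}.

(e) Delete the edges of a cycle of length $c$. Each remaining edge still lies on a directed cycle, so the connected components of
the remaining graph are strongly connected. Each component meets the deleted cycle. If one met it twice, it would contain a
directed path between two vertices of the cycle with no interior vertex on the cycle. Together with an arc of the deleted cycle,
this path would form a second cycle through a deleted edge, which is impossible. So there are $c$ components, joined by $c$ edges.
With $k=E=c$, condition (\ref{count}) reads $c\tau\leq n^2$. Lemma~\ref{lemfinite}(b) and (a) give $\Lf\geq L_*(n,c)$.

The remaining assertions follow from (d) once we know that $L_*(n,c)\geq n+\rho$, where $\rho=\lfloor\sqrt n\rfloor$. This is
equivalent to
\begin{equation}\label{last}
c\,(n-\rho)(n-\rho+1)>2n^2 .
\end{equation}
With $x=1/\sqrt n$, we have $(n-\rho)(n-\rho+1)\geq n^2(1-x)(1-x+x^2)$. The last two factors decrease on $[0,1/2]$. Their product is
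at least $3/8$ for $n\geq 4$, and at least $0.672$ for $n\geq 25$. This proves (\ref{last}) for $c\geq 6$, $n\geq 4$ and for
$c\geq 3$, $n\geq 25$. For $c=6$ and $n=2,3$, it reads $12>8$ and $36>18$. For $c=3$ and $20\leq n\leq 24$, it reads
$n^2-21n+36>0$, which is true.
\end{proof}

The realizations constructed for the lower bounds have the true switching sequence and lie arbitrarily close to the true system.
These bounds thus remain valid if $\varphi$ is known, or if the submodels are required to be stable and minimal.

\section{Numerical example}\label{example}

We run Algorithm~1 in exact arithmetic on a SISO system with $n=3$, $D_1=D_2=0$, and
\[
A_1=\begin{bmatrix}0&0&\frac12\\1&0&0\\0&1&0\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\0\\0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&1&0\\0&0&1\\-\frac12&0&0\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\0\\1\end{bmatrix},
\]
$C_1=[2\ \ 1\ \ 0]$, and $C_2=[1\ \ 0\ \ 4]$. The segments are in the order $1,2,1$. Assumptions~\ref{sep} and \ref{mixed} hold, and
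(\ref{L0}) gives $L=4$. Treated as an LTI system, each submodel would need six lags. The initial stage is $(2,2)$, with
\[
H=\begin{bmatrix}2&1&0&1\\1&0&1&0\\1&0&4&0\\-2&1&0&1\end{bmatrix}
=\begin{bmatrix}2&1&0\\1&0&1\\1&0&4\\-2&1&0\end{bmatrix}
\begin{bmatrix}1&0&0&0\\0&1&0&1\\0&0&1&0\end{bmatrix}.
\]
The rows of the left factor are $o_1(0),o_1(1),o_2(0),o_2(1)$, and the columns of the right factor are ordered likewise. A row step
gives $o_1(2)=[0\ \ 1\ \ \frac12]$ and $o_2(2)=[0\ \ {-2}\ \ 1]$. A column step then gives $r_1(2)=[0\ \ 0\ \ 1]^T$ and
$r_2(2)=[1\ \ 0\ \ 0]^T$.

At this point the products $o_1(2)r_1(2)=\frac12$ and $o_2(2)r_2(2)=0$ are available. They are Markov parameters of lag five and were
not in the band. The last row step uses them, together with $M_{12}(3,0)=0$ and $M_{21}(3,0)=-\frac12$, to find
$o_1(3)=[1\ \ \frac12\ \ 0]$ and $o_2(3)=[-\frac12\ \ 0\ \ {-2}]$. Now (\ref{shift}) returns $A_1$ and $A_2$.

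Table~\ref{tab} evaluates Theorem~\ref{thmmain} for $n=20$. At this order, a generic LTI system needs $40$ lags, and the algorithm of
\cite{BTA} reads $80$.

\begin{table}[ht]
\caption{Minimal lags of generic SISO-SLSs of order $20$. In each case $\Lf=\Lu$.}\label{tab}
\centering
\begin{tabular}{l|ccccc|c}
\hline
 & \multicolumn{5}{c|}{Directed cycle of length} & Not strongly\\
Transition graph & 2 & 3 & 4 & 8 & 50 & connected\\
\hline
Minimal lag & 21 & 24 & 26 & 30 & 36 & 39\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{concl}

For generic SISO systems with segments of at least $2n+1$ samples, switching reduces the number of lags needed for realization from
$2n$ to a value between $n+1$ and $2n-1$. The lower end is attained when round trips connect the discrete states, and the upper end
when the transition graph is not strongly connected. Cyclic switching gives the values in between, according to
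Theorem~\ref{thmmain}(e).

Several cases are not settled here. For cycles of length three to five and $n<20$, our bounds on $\Lf$ do not always coincide. When
$2n^2/c$ is a product of two consecutive integers, $\Lu$ is determined only to within one. For a general strongly connected graph, we
have the rank test (\ref{lin}) and the bounds from (\ref{count}) and Theorem~\ref{thmmain}(d), but no closed formula. Finally, it would
be useful to have a polynomial-time algorithm that attains the minimal lag for cycles of length three or more.

\appendix
\section*{Appendix: Pseudo code for the algorithm}

\begin{center}\small
\begin{tabular}{l}
\hline
{\bf Algorithm~1. SLS realization from round trips}\\
\hline
{\bf Inputs:} $n$ and the band ${\mathcal B}_L$ with $L$ as in (\ref{L0})\\
1: Find $\varphi$ from $h(k+1,k)$ as in Lemma~\ref{lemswitch}; read the $D_j$ and the data (\ref{data})\\
2: {\bf for} each pair $\{i,j\}$ in a spanning tree of round trips satisfying Assumption~\ref{mixed}\\
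\hspace{7mm} Set $q=\lfloor\nu/2\rfloor+1$ and $s=\lfloor\mu/2\rfloor+1$; factor $H$ as in (\ref{skeleton})\\
\hspace{7mm} {\bf while} $q\leq\nu$ and $s\leq\mu$\\
\hspace{12mm} {\bf if} $q+\mu-s\leq L-1$, solve (\ref{rowstep}) for both states and set $q\leftarrow q+1$\\
\hspace{12mm} {\bf else} solve (\ref{colstep}) for both states and set $s\leftarrow s+1$\\
\hspace{7mm} {\bf end while}\\
\hspace{7mm} Solve (\ref{shift}) and set $B=r(0)$, $C=o(0)$ for both states\\
\hspace{3mm} {\bf end for}\\
3: Align the bases along the tree, using the controllability matrices of the shared states\\
{\bf Outputs:} $\varphi$ and $(A_j,B_j,C_j,D_j)$, $j\in\mathbb{S}$, in a common basis\\
\hline
\end{tabular}
\end{center}

\end{document}
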